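# Detecting Arbitrary Connected Clusters in a Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of an anomalous cluster in a $d$-dimensional lattice of $n$ sites under Gaussian noise. The cluster is known only to be connected and to have $s$ sites. We determine the smallest detectable signal per site, $\mu_*$, up to constant factors for all $d\ge2$, $n$ and $s$. In the plane,
$$\mu_*^2\asymp\min\Big\{\frac n{s^2},\ \frac{\log n}{s}+\frac1{\log(2+s/\log n)}\Big\},$$
and for $d\ge3$ the last fraction is replaced by $1$. First, we prove the lower bound, which holds already for self-avoiding paths. Its main ingredient is a random Koch-type curve whose intersection with any set of linear growth has exponential tails at a logarithmic scale. We then design a multiscale quadratic scan and show that it attains the lower bound in polynomial time. As a special case, we close the gap between the known bounds for undirected planar paths.

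## 1 Introduction

A public health agency that monitors case counts on a map wants to notice an outbreak while the excess at every single location is still small. The standard tool scans the map with discs (Kulldorff, 1997). However, outbreaks follow rivers and roads, and a winding region may occupy only a small part of any disc that contains it (Patil and Taillie, 2004). The same difficulty arises with cracks in images and with intrusions in sensor networks. Often the only safe assumption about the anomaly is that it is connected.

The usual model for this task places an independent Gaussian observation at each site of a lattice. Either all means vanish, or they are raised by $\mu$ on an unknown cluster. For thick clusters of regular shape, scan statistics are essentially optimal (Arias-Castro et al., 2011). For arbitrary connected clusters, the number of candidates is exponential in $s$, and the union bound for the scan needs $\mu$ to be at least a constant.

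In the plane, connectivity allows weaker signals. Arias-Castro et al. (2008) showed that a path of length $s$ with a known starting point is detectable when $\mu\gg(\log s)^{-1/2}$, and undetectable when $\mu\ll(\log s)^{-1}(\log\log s)^{-1/2}$. Chatterjee and Zeitouni (2018) extended the upper bound to directed or undirected paths that cross a box from an unknown starting point. Arias-Castro et al. (2011) asked whether arbitrary connected planar clusters of size $\sqrt n$ can be detected with $\mu\to0$. This leads to the general question:

*How weak can a connected anomaly of a given size be and remain detectable, and can a polynomial-time test reach this limit?*

We answer both parts, up to constant factors.

**1. Lower Bound.** Theorem 3.1 gives a lower bound for every dimension and cluster size. For undirected planar paths, it raises the known bound to $(\log s)^{-1/2}$, which is optimal (Corollary 3.1). The main step is an exponential intersection inequality for a random curve (Theorem 3.2).

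**2. Algorithm Design.** We propose the Multiscale Quadratic Scan (MuQS). It amplifies the signal inside blocks by the quadratic recursion of Chatterjee and Zeitouni (2018), and then scans connected sets of only $O(\log n)$ blocks.

**3. Threshold Analysis.** Theorem 5.1 shows that MuQS matches the lower bound for all connected clusters. In particular, planar clusters of size $\sqrt n$ have threshold $(\log n)^{-1/2}$, which answers the question of Arias-Castro et al. (2011).

### 1.1 Related Works

Lower bounds for detection usually control the overlap of two independent draws from a prior (Ingster and Suslina, 2003; Addario-Berry et al., 2010). For paths, Arias-Castro et al. (2008, 2011) use the unpredictable walks of Benjamini et al. (1998) and Häggström and Mossel (1998). These give a constant threshold for directed paths when $d\ge3$. Our prior for $d\ge3$ adapts this construction to paths of every length. Our planar prior is different. It uses the fact that bending by an angle $a$ costs only $a^2$ in length, which is familiar from Koch curves and from the travelling salesman theorem of Jones (1990).

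A recent preprint (arXiv:2612.47594, Corollary 3) expresses the Gaussian detection radius of a general set through an optimisation over priors. Our task is to evaluate the radius for a specific class, and we do not use that result.

On the algorithmic side, convex relaxations of graph scans have been studied by Sharpnack et al. (2013), Qian and Saligrama (2014) and Aksoylar et al. (2017). Their guarantees involve the cut size or the conductance of the cluster. Arias-Castro and Grimmett (2013) analyse tests based on percolation. The closest work to our test is that of Chatterjee and Zeitouni (2018), whose recursion builds on ideas of Lacoin (2010).

## 2 Connected Cluster Detection Problem

**Notations.** The lattice is $\mathbb V=\{1,\dots,m\}^d$ with nearest-neighbour edges, where $m,d\ge2$ and $n=m^d$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve constants that depend only on $d$, unless stated otherwise. We identify the plane with $\mathbb C$ and write $B(x,r)$ for a Euclidean ball.

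For $\Gamma\subset\mathbb R^d$, let $[\Gamma]$ be the set of lattice sites whose closed unit cube meets $\Gamma$. If $\Gamma$ is a curve, then $[\Gamma]$ is connected, because the cubes containing any one point form a connected set.

**Problem Formulation.** We observe $Y_x=\theta_x+g_x$ for $x\in\mathbb V$, where the $g_x$ are independent $\mathcal N(0,1)$ variables. Under the null hypothesis, $\theta=0$.

**Definition 2.1 (Alternatives).** The class $\Theta_{\rm conn}(s,\mu)$ consists of all $\theta\ge0$ with $\theta\ge\mu$ on some connected set of $s$ sites. Its subclass $\Theta_{\rm path}(s,\mu)$ consists of the vectors $\mu\mathbf 1_S$, where $S$ is a self-avoiding path with $s$ sites.

**Definition 2.2 (Risk).** The risk of a possibly randomised test $\phi$ against a class $\Theta$ is
$$\mathbb P_0(\phi=1)+\sup_{\theta\in\Theta}\mathbb P_\theta(\phi=0).$$

**Definition 2.3 (Detection rate).** For $1\le s\le n$, let
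$$\psi=\min\Big\{\frac n{s^2},\ \frac{\log n}s+\kappa\Big\},\qquad 
\kappa=\begin{cases}1/\log(2+s/\log n),&d=2,\\ 1,&d\ge3.\end{cases}$$

**Example 2.1 (Planar regimes).** For $d=2$, the rate has three regimes.

| Cluster size | Order of $\psi$ |
|---|---|
| $s\le\log n$ | $(\log n)/s$ |
| $\log n\le s\le\sqrt{n\log n}$ | $1/\log(2+s/\log n)$ |
| $s\ge\sqrt{n\log n}$ | $n/s^2$ |

## 3 Lower Bound on the Detection Threshold

To prove a lower bound, it suffices to construct a random path $S$ such that $\mathbb E\exp(\mu^2|S\cap S'|)$ is close to $1$, where $S'$ is an independent copy (Lemma D.1).

**Theorem 3.1 (Lower Bound).** *For every $d\ge2$ and $\delta\in(0,1)$ there is $c_{d,\delta}>0$ such that, for all $m$ and $s$, every test has risk at least $1-\delta$ against $\Theta_{\rm path}(s,\mu)$ whenever $\mu^2\le c_{d,\delta}\,\psi$.*

*Proof Intuition.* The difficult case is a planar path spanning $L\asymp\log s$ scales. We bend the path by a random angle of order $L^{-1/2}$ at every scale. This multiplies its length by only $(1+O(1/L))^L=O(1)$. After $q$ scales, its direction is uncertain to order $\sqrt{q/L}$. Near a meeting point of two paths, that scale therefore contributes about $\sqrt{L/q}$ further intersections. These contributions sum to $O(L)$.

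**Discussions.** (i) *Novelty.* The earlier planar prior keeps the path directed by using slope increments of order $1/L$. Its analysis conditions on the whole past and pays $L$ at each of $L$ scales. We use larger increments and let their uncertainty accumulate across scales.

(ii) *Geometry.* Our paths may turn through large angles at small scales, so they need not be directed. We make no claim about the subclass of directed paths.

### 3.1 A Random Curve with Small Intersections

Fix an integer $L\ge2$ and a sufficiently small absolute constant $\varepsilon>0$. For $j\in\mathbb Z$, set
$$a=\frac{\varepsilon}{\sqrt L},\qquad \alpha_j=\min\{\varepsilon,\,a2^{|j|/4}\},\qquad t_j=\frac{2^j}{1+2^j},\qquad w_j=\frac1{1+2^{|j|}}.$$
Let the points $\zeta_j$ be independent, with $\zeta_j$ uniform on the rectangle
$$|\operatorname{Re}\zeta-t_j|\le\varepsilon w_j,\qquad|\operatorname{Im}\zeta|\le\alpha_jw_j .$$
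They form a polygon from $0$ to $1$ whose edges $\rho_j=\zeta_{j+1}-\zeta_j$ shrink geometrically towards both ends.

For an oriented segment $\sigma=(z,z')$, write $|\sigma|=|z'-z|$, $\arg\sigma=\arg(z'-z)$ and $T_\sigma y=(1-y)z+yz'$. The *children* of $\sigma$ are the segments $\sigma_j=(T_\sigma\zeta_j,T_\sigma\zeta_{j+1})$. Every segment uses a fresh copy of $(\zeta_j)$.

Start from a segment $\sigma$ with $|\sigma|\le2^L$, and repeatedly replace each segment longer than $1$ by its children. The segments that remain are called *terminal*. The closure of their union is the curve $\Gamma_\sigma$.

We measure intersections with a smoothed version of length. Let
$$D=\{y:|\operatorname{Im}y|\le\tfrac1{10}\min(\operatorname{Re}y,1-\operatorname{Re}y)\},\qquad D'=D\cap\{|\operatorname{Im}y|\le2a\}.$$
Let $M_j$ be the union of the sets $\zeta_j+\rho_jD'$ over all possible values of $(\zeta_j,\zeta_{j+1})$. Define deterministic measures by
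$$\nu(dy)=\sum_{j\in\mathbb Z}\frac{\mathbf 1_{M_j}(y)}{\alpha_j2^{-|j|}}\,dy,\qquad \nu_\sigma(\cdot)=|\sigma|\,\nu(T_\sigma^{-1}\cdot).$$

**Definition 3.1 (Thin set).** A Borel set $H\subset\mathbb C$ is *thin* if $\operatorname{area}(H\cap B(x,r))\le C_0r$ for all $x$ and $r$. Here $C_0$ is an absolute constant, fixed after Lemma B.2.

**Theorem 3.2 (Exponential Intersection Bound).** *Let $H$ be thin and $|\sigma|\le2^L$. Put $\Phi(\sigma)=\nu_\sigma(H)$ and $X_\sigma=\sum_\tau\Phi(\tau)$, where $\tau$ ranges over the terminal segments of $\Gamma_\sigma$. There are absolute constants $c,C,K>0$ such that $\Phi(\sigma)\le CL$ and*
$$\mathbb E\,e^{\lambda X_\sigma}\le1+K\lambda\,\Phi(\sigma)\qquad\text{for }0\le\lambda\le c/L.$$

**Consequences.** A bounded neighbourhood of an independent copy of the curve is thin, and $X_\sigma$ then controls the number of common sites. Together with the upper bound, this settles the undirected versions of the two path problems above.

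**Corollary 3.1 (Undirected Paths).** *For self-avoiding paths in $\mathbb Z^2$ with $s\ge2$ sites that start at the origin, the detection threshold is $\mu\asymp(\log s)^{-1/2}$. For self-avoiding paths joining the left and right sides of $\{1,\dots,m\}^2$, it is $\mu\asymp(\log m)^{-1/2}$. Both statements hold in the sense of Theorems 3.1 and 5.1.*

## 4 Algorithm Design: MuQS

A sum test handles large clusters, and a short scan handles constant signals. The remaining planar regime needs amplification.

### 4.1 Quadratic Amplification

For an integer $p\ge5$, set
$$J=p-4,\qquad L_j=2^{p-j},\qquad b_0=1,\qquad b_{j+1}=2^{L_j}b_j .$$
Thus $b_J=b(p):=2^{2^{p+1}-32}$. A *level-$j$ cell* is an aligned dyadic square of side $b_j$.

For distinct level-$j$ cells $B',B''$ in the same level-$(j+1)$ cell, let $u(B',B'')\,b_j$ be the side of the smallest aligned dyadic square containing both. For a site $x$, put $F_{\{x\}}(y)=y_x$. For a level-$(j+1)$ cell $B$, put
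$$F_B=\frac1{2^{L_j}\sqrt{L_j}}\sum_{\{B',B''\}}\frac{F_{B'}F_{B''}}{u(B',B'')},\tag{1}$$
where the sum is over unordered pairs of distinct level-$j$ cells in $B$. At level $J$, the polynomial $F_B$ is homogeneous of degree $2^J$ and has nonnegative coefficients.

### 4.2 Algorithm: Multiscale Quadratic Scan

**Algorithm 1 (MuQS).** *Input:* $Y$, $s$, $\delta$. Set $q=\lceil\log n\rceil$.

1. **Sum rule.** If $\psi=n/s^2$, reject when $\sum_xY_x\ge\sqrt{2n\log(2/\delta)}$.
2. **Scan rule.** Otherwise, if $d\ge3$ or $s<121\,b(5)^2q$, set $q'=\min(s,q)$ and $N=n(2d)^{2q'}$. Reject when some connected set of $q'$ sites has sum at least $\sqrt{2q'\log(2N/\delta)}$.
3. **Multiscale rule.** In the remaining case:
   - Take the largest $p$ with $121\,b(p)^2q\le s$. Complete the boundary cells with simulated $\mathcal N(0,1)$ observations.
   - Draw an independent standard Gaussian field $G$, and set $W=(Y+iG)/\sqrt2$.
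   - Define $\eta$ by $16e\,2^{441}\eta^{1/882}=\delta/2$. Mark each level-$J$ cell $B$ with $|F_B(W)|\ge\eta^{-1/2}$.
   - Reject when some connected set of $q$ level-$J$ cells has at least $q/882$ marked cells within $\ell_\infty$-distance $10$, measured in cells.

The imaginary noise makes $W$ rotationally symmetric about its mean. This lets us bound $|F_B(W)|$ from below without computing its variance under the alternative. We have not optimised the constants.

## 5 Upper Bound on the Detection Threshold

The recursion (1) amplifies the signal on every connected set, whatever its shape. Diameters of sets of sites are taken in $\ell_\infty$.

**Lemma 5.1 (Amplification).** *There is an absolute constant $c_1>0$ with the following property. Suppose that $d=2$, $\theta\ge0$, and $\theta\ge\mu$ on a connected set $U$ of diameter at least $10b_J$. Then $U$ meets a level-$J$ cell $B$ with*
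$$F_B(\theta)\ge(c_1\mu2^{p/2})^{2^J}.$$

*Proof Sketch.* A connected set supplies many pairs of cells at every distance. Consequently, one application of (1) turns a signal $\mu_j$ into a signal of order $\mu_j^2\sqrt{L_j}$.

**Theorem 5.1 (Upper Bound).** *For every $d\ge2$ and $\delta\in(0,1)$ there is $C_{d,\delta}$ such that, for all $m$ and $s$, MuQS has risk at most $\delta$ against $\Theta_{\rm conn}(s,\mu)$ whenever $\mu^2\ge C_{d,\delta}\,\psi$. For fixed $d$, it uses $n^{O(1)}$ arithmetic operations and Gaussian draws.*

Since $\Theta_{\rm path}\subset\Theta_{\rm conn}$, Theorems 3.1 and 5.1 show that both classes have threshold $\mu_*\asymp\sqrt\psi$.

## 6 Conclusion and Future Works

We have determined the order of the minimax threshold for connected clusters of every size in lattices of dimension at least two. Paths are the hardest clusters up to constants, and a polynomial-time test attains the threshold. It remains to find the sharp constants, to determine the cost of not knowing $s$, and to treat planar graphs other than the lattice.

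# Appendix

## A Notations

| Notation | Description |
|---|---|
| $\sigma_j$ | Child $j$ of the segment $\sigma$ |
| $\tau\preceq\sigma$ | $\tau$ is $\sigma$ or one of its descendants |
| $T_\tau D$ | The rhombus of $\tau$ |
| $\mathcal T$ | Generations $0,\dots,L$ below the segment $(0,1)$, grown without stopping |
| $\omega_k$ | $1+1/(a\sqrt{k+1})$ |
| $Z$ | Number of sites common to two independent draws from a prior |

## B Proofs of Lower Bounds

### B.1 Geometry of the Curve

**Lemma B.1.** *For small enough $\varepsilon$, the following hold surely.*

*(a) We have $|\rho_j|\asymp2^{-|j|}$, $|\rho_j|\le1/4$, $|\rho_0|\ge1/7$, $|\arg\rho_j|\lesssim\alpha_j$ and $\sum_j|\rho_j|\le1+Ca^2$. These constants do not depend on $\varepsilon$.*

*(b) The rhombus $\zeta_j+\rho_jD$ lies in $D$ and projects onto $[\operatorname{Re}\zeta_j,\operatorname{Re}\zeta_{j+1}]$. Its points $y$ satisfy $|y-\zeta|\le2|\operatorname{Re}(y-\zeta)|$ for $\zeta\in\{\zeta_j,\zeta_{j+1}\}$.*

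*(c) We have $M_j\subset D'$ and $\operatorname{diam}M_j\lesssim2^{-|j|}$. Moreover, $\nu(\mathbb C)\asymp1$ and $\nu(B(0,r)\cup B(1,r))\lesssim r$.*

*(d) A family in $\mathcal T$ with at most $k$ members on each line of descent has total length $O(k)$.*

*Proof.* Let $w=\min(w_j,w_{j+1})$. Then $\max(w_j,w_{j+1})\le2w$ and
$$w/2\le t_{j+1}-t_j\le\min(w,1/6),\qquad t_1-t_0=1/6.$$
Also $\rho_j=t_{j+1}-t_j+O(\varepsilon w)$ and $|\operatorname{Im}\rho_j|\lesssim\alpha_jw$. This gives the individual bounds in (a). The bound on the sum follows from
$$|\rho_j|\le(1+C\alpha_j^2)\operatorname{Re}\rho_j,\qquad\sum_j\operatorname{Re}\rho_j=1,\qquad\sum_j2^{-|j|}\alpha_j^2\lesssim a^2.$$

For (b), each vertex of $\zeta_j+\rho_jD$ has imaginary part at most $(1/20+O(\varepsilon))w$ in absolute value. Its real part is at distance at least $(1-O(\varepsilon))w$ from $0$ and $1$. Hence it belongs to the convex set $D$. The sides of this rhombus have slope at most $1/10+O(\varepsilon)$, which gives the other two claims.

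For (c), every $y\in D'$ satisfies
$$|\operatorname{Im}(\zeta_j+\rho_jy)|\le\max(\alpha_jw_j,\alpha_{j+1}w_{j+1})+2a|\rho_j|.$$
The right side is at most $2a$, so $M_j\subset D'$. It is also $O(\alpha_j2^{-|j|})$. By (b), the real projection of $M_j$ has length $O(2^{-|j|})$ and is at distance $\gtrsim2^{-|j|}$ from $\{0,1\}$. Thus term $j$ of $\nu$ has mass $O(2^{-|j|})$, and it charges $B(0,r)\cup B(1,r)$ only if $2^{-|j|}\lesssim r$. The set $M_0$ contains the rectangle of $\zeta_0$, so $\nu(\mathbb C)\gtrsim1$.

For (d), split the family into $k$ antichains. By (a) and induction on the depth, each has total length at most $(1+Ca^2)^L=O(1)$. ∎

In particular, the construction stops within $L$ generations. Rhombi are nested along lines of descent and have disjoint interiors on antichains. Hence $\Gamma_\sigma$ is a curve in $T_\sigma D$ that joins the endpoints of $\sigma$ and has length $O(|\sigma|)$. It differs from the union of its terminal segments by a countable set.

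**Lemma B.2.** *Let $4\le|\sigma|\le2^L$.*

*(a) The $4$-neighbourhood of $\Gamma_\sigma$ has area $O(r)$ in every ball of radius $r$.*

*(b) If $H$ contains the $4$-neighbourhood of a set $\Gamma'$, then $|[\Gamma_\sigma]\cap[\Gamma']|\lesssim X_\sigma$.*

*Proof.* (a) We may assume $r\ge1$. We first show that $\Gamma_\sigma$ has length $O(r)$ in $B(x,r)$. This is clear if $|\sigma|\le r$.

Otherwise, consider the antichain of segments of length at most $r$ whose parent is longer than $r$. Group them by parent and by whether their index is negative. By Lemma B.1(a), each group lies within $O(r)$ of an endpoint of the parent and has total length $O(r)$. Its member closest to the middle has length $\gtrsim r$, being comparable either to the parent or to a sibling longer than $r$.

Every group whose curves meet $B(x,r)$ therefore contributes a rhombus of area $\gtrsim r^2$ inside $B(x,Cr)$. These rhombi have disjoint interiors, so there are $O(1)$ such groups. Each carries length $O(r)$, which proves the claim.

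A ball of radius $1/2$ centred on $\Gamma_\sigma$ contains length at least $1/2$. So a maximal $1$-separated subset of $\Gamma_\sigma\cap B(x,r+4)$ has $O(r)$ points. The balls of radius $5$ about these points cover the part of the neighbourhood in $B(x,r)$.

(b) For a common site $x$, the curve $\Gamma_\sigma$ has length at least $1$ in $B(x,2)$. A terminal segment $\tau$ meeting this ball has its rhombus in $B(x,3)\subset H$, so $\Phi(\tau)=|\tau|\nu(\mathbb C)\gtrsim|\tau|$. Each $\tau$ is counted for $O(1)$ sites. ∎

We fix $C_0$ so that any union of three neighbourhoods as in (a) is thin.

### B.2 Distribution of Directions

**Lemma B.3.** *Let $k\ge0$ be an integer, and let $I$ be an arc of directions of length $|I|\ge a$. Then*
$$\mathbb E\,\#\{\tau\in\mathcal T:\ 2^{-k-1}<|\tau|<2^{-k+1},\ \arg\tau\in I\}\lesssim2^k|I|\,\omega_k .$$

*Proof.* The *address* of $\tau$ is the sequence of child indices leading to it. Let $N(\tau)$ be the number of zeros in the address.

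**Step 1: Addresses with few zeros.** Lemma B.1(a) gives $\sum_{j\ne0}|\rho_j|\le0.9$. Since $|\rho_j|\asymp2^{-|j|}$, there are absolute constants $\gamma,t\in(0,1)$ such that, surely,
$$t|\rho_0|^\gamma+\sum_{j\ne0}|\rho_j|^\gamma\le0.95 .$$
Summing over generations gives $\sum_\tau t^{N(\tau)}|\tau|^\gamma\le20$. Thus, for a small constant $c$, the number of segments with $|\tau|>2^{-k-1}$ and $N(\tau)\le ck$ is
$$O(2^{\gamma k}t^{-ck})\lesssim\frac{2^k}{\sqrt{k+1}}\le2^k|I|\omega_k.$$

**Step 2: The other addresses.** Fix an address with $N>ck$ zeros. The displacement of $\tau$ is a product of independent copies of the corresponding $\rho_j$. Condition on all factors with nonzero index, and on the real parts of the factors with index zero. This determines $|\tau|$ up to a factor $(1+Ca^2)^L=O(1)$.

The arguments of the $N$ factors with index zero remain independent. Each is supported in $[-Ca,Ca]$ and has density $O(1/a)$. By Lemma D.2, the conditional probability that $\arg\tau\in I$ is $O(|I|\omega_k)$. This address therefore contributes at most
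$$C|I|\omega_k\,\mathbb P\big(C^{-1}2^{-k}\le|\tau|\le C2^{-k}\big).$$
A line of descent has $O(1)$ members in this range of lengths. By Lemma B.1(d), these probabilities sum to $O(2^k)$. ∎

Next, let $Q_0=\mathbb E\sum_{i<l}\nu_{\sigma_i}\otimes\nu_{\sigma_l}$ for $\sigma=(0,1)$, and define
$$Q=\mathbb E\sum_{\tau\in\mathcal T}|\tau|^2\,(T_\tau\times T_\tau)_*Q_0 .$$
Both measures live on $D'\times D'$ and give no mass to the diagonal.

**Lemma B.4.** *For every integer $q\ge0$ and every arc $I$ with $|I|\ge a$,*
$$Q\{(y,y'):\ 2^{-q-1}<|y-y'|\le2^{-q},\ \arg(y'-y)\in I\}\lesssim2^{-q}|I|\,\omega_q .$$

*Proof.* Suppose that $y$ and $y'$ lie in the rhombi of children $i<l$, and that $|y-y'|\le r\le1$. Lemma B.1(b) gives $|y-\zeta_{i+1}|\le2r$ and $|y'-\zeta_l|\le2r$. By Lemma B.1(c),
$$Q_0\{|y-y'|\le r\}\lesssim\Big(\sum_i\min(r,2^{-|i|})\Big)^2\lesssim r^{3/2}.$$

Now fix a pair with $2^{-p-1}<|y-y'|\le2^{-p}$. Its image under $T_\tau$ belongs to the set in the statement only if $p\le q$, $\ 2^{p-q-1}<|\tau|<2^{p-q+1}$, and $\arg\tau$ lies in a fixed translate of $I$. Apply Lemma B.3 with $k=q-p$ and integrate against $Q_0$. The mass in question is at most a constant times
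$$\sum_{p=0}^q2^{-3p/2}\,4^{p-q}\,2^{q-p}|I|\,\omega_{q-p}=2^{-q}|I|\sum_{p=0}^q2^{-p/2}\omega_{q-p}.$$
The inequality $\omega_{q-p}\le\sqrt{p+1}\,\omega_q$ completes the proof. ∎

### B.3 Proof of Theorem 3.2

Put $\ell_j=2^{-|j|}|\sigma|$. By definition,
$$\Phi(\sigma)=\sum_j\beta_j,\qquad\beta_j=\frac{\operatorname{area}(H\cap T_\sigma M_j)}{\alpha_j\ell_j}.$$
A thin set has area $O(\min(r,r^2))$ in a ball of radius $r$, so $\beta_j\lesssim\min(1,\ell_j)/\alpha_j$. Since $1/\alpha_j\le1/\varepsilon+2^{-|j|/4}/a$, we obtain
$$\Phi(\sigma)\lesssim L.\tag{2}$$
In Steps 1 and 2, $\sigma$ is not terminal.

**Step 1: One-point estimates.** The endpoints $z,z'$ of $\sigma_j$ are independent, with densities $O(1/(\alpha_j\ell_j^2))$. For $y\in D'$, the point $T_{\sigma_j}y=(1-y)z+yz'$ lies in $T_\sigma M_j$. It satisfies the same density bound, because $\max(|y|,|1-y|)\ge1/2$. Hence, for every deterministic finite measure $\chi$ on $D'$,
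$$\mathbb E\big[|\sigma_j|\,\chi(T_{\sigma_j}^{-1}H)\big]\lesssim\chi(\mathbb C)\,\beta_j.\tag{3}$$
Taking $\chi=\nu$ gives
$$\sum_j\mathbb E\,\Phi(\sigma_j)\lesssim\Phi(\sigma).\tag{4}$$

The descendants of $\sigma_j$ are images under $T_{\sigma_j}$ of members of an independent copy of $\mathcal T$. Call $\tau\in\mathcal T$ a *candidate* if its image would be terminal for some possible value of $|\sigma_j|$.

All possible values of $|\sigma_j|$ are comparable, and lengths fall by a factor of at least $4$ per generation. So each line of descent has $O(1)$ candidates. By Lemma B.1(d), the measure $\chi=\mathbb E\sum_{\tau\text{ candidate}}\nu_\tau$ has mass $O(1)$. Applying (3) and summing over $j$ yields
$$\mathbb EX_\sigma\le C_1\Phi(\sigma).\tag{5}$$

**Step 2: Two-point estimate.** For a fixed segment $\tau$, let
$$P(\tau)=\sum_{i<l}\mathbb E[\Phi(\tau_i)\Phi(\tau_l)]=|\tau|^2\,Q_0\big(T_\tau^{-1}H\times T_\tau^{-1}H\big).$$
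We claim that
$$\mathbb E\sum_{\substack{\tau\preceq\sigma\\ \text{not terminal}}}P(\tau)\le C_2L\,\Phi(\sigma).\tag{6}$$

Consider first $\tau=\sigma$. Nonadjacent children are independent, so by (4) they contribute $O(\Phi(\sigma)^2)$. For adjacent children, bound one factor by (2) and then use (4). Both contributions are $O(L\Phi(\sigma))$.

The segments $\tau\preceq\sigma_j$ contribute at most
$$C\ell_j^2\int\mathbb P\big(T_{\sigma_j}y\in H,\ T_{\sigma_j}y'\in H\big)\,Q(dy,dy').\tag{7}$$
Fix $y,y'$ with $2^{-q-1}<|y-y'|\le2^{-q}$, and write $(x,x')=(T_{\sigma_j}y,T_{\sigma_j}y')$. The map $(z,z')\mapsto(x,x')$ is complex linear with determinant $y'-y$. Thus $(x,x')$ has density $O(4^q\alpha_j^{-2}\ell_j^{-4})$. This density vanishes unless
$$x\in T_\sigma M_j,\qquad|x-x'|\le C\ell_j2^{-q},\qquad\arg(y'-y)\in I_{x'-x},$$
where $I_{x'-x}$ is an arc of length $C\alpha_j$ centred at $\arg(x'-x)-\arg\sigma$.

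Integrate first over $(y,y')$ using Lemma B.4, then over $x'\in H$, and finally over $x\in H$. With $r_q=\ell_j2^{-q}$, the expression (7) is at most a constant times
$$\sum_{q\ge0}\frac{4^q}{\alpha_j^2\ell_j^2}\cdot2^{-q}\alpha_j\omega_q\cdot\min(r_q,r_q^2)\cdot\alpha_j\ell_j\beta_j
=\beta_j\sum_{q\ge0}\min(1,r_q)\,\omega_q .$$
Since $r_q\le2^{L-q}$, the last sum is $O(L+\sqrt L/a)=O(L)$. Summing over $j$ proves (6).

**Step 3: Induction on the length.** Let $f(\sigma)=\mathbb Ee^{\lambda X_\sigma}-1$ and $K=\max(2,4C_1)$. We prove $f\le K\lambda\Phi$ for segments of length at most $\min(4^g,2^L)$, by induction on $g$. We choose $c$ small enough that (2) gives $K\lambda\Phi\le1$ for every segment. For a terminal segment,
$$f=e^{\lambda\Phi}-1\le2\lambda\Phi.$$

Let $\sigma$ be nonterminal, fix a nonterminal $\tau\preceq\sigma$, and write $f_j=f(\tau_j)$. By the induction hypothesis, $0\le f_j\le K\lambda\Phi(\tau_j)\le1$. Given the children, their subtrees are independent, so $1+f(\tau)=\mathbb E\prod_j(1+f_j)$. Expand this product, and group the terms of degree at least two by their two smallest indices:
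$$f(\tau)=\sum_j\mathbb Ef_j+R(\tau),\qquad R(\tau)=\sum_{i<j}\mathbb E\Big[f_if_j\prod_{l>j}(1+f_l)\Big].\tag{8}$$

We have $1+f_{j+1}\le2$, and the product over $l\ge j+2$ is independent of $f_if_j$. The variables $f_l$ with even indices are independent, as are those with odd indices. By Cauchy–Schwarz, (4) and (2),
$$\mathbb E\prod_{l\ge j+2}(1+f_l)\le\prod_l\big(\mathbb E(1+f_l)^2\big)^{1/2}\le\exp\Big(\tfrac32\sum_l\mathbb Ef_l\Big)\le e^{CK\lambda L}\le2$$
for small $c$. Hence $R(\tau)\le4K^2\lambda^2P(\tau)$.

Iterate (8) down to the terminal segments and apply (5) and (6):
$$f(\sigma)\le2\lambda\,\mathbb EX_\sigma+4K^2\lambda^2C_2L\,\Phi(\sigma)\le\Big(\frac K2+4K^2C_2c\Big)\lambda\Phi(\sigma).$$
Taking $c\le1/(8KC_2)$ closes the induction. ∎

### B.4 Priors on Paths

**Lemma B.5 (Planar chains).** *Let $h\ge100$ and $k\ge1$. Let $B_0,\dots,B_k\subset\mathbb V$ be distinct squares of a grid of side $h$, with consecutive squares sharing a side. For every $s\le kh/8$, there is a prior on self-avoiding paths of $s$ sites in $\bigcup_iB_i$ such that*
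$$\mathbb Ee^{\lambda Z}\le e^{C\lambda k}\qquad\text{for }0\le\lambda\le c/\log h.$$

*Proof.* Choose independent points $z_i$, with $z_i$ uniform in the central square of side $h/10$ of $B_i$. Join $z_{i-1}$ to $z_i$ by the curve $\Gamma_i$ of Section 3.1, using $L=\lceil\log_2(2h)\rceil$ and independent randomness for each $i$.

The set $[\Gamma_i]$ lies within $h/7$ of the segment joining the centres of $B_{i-1}$ and $B_i$. Hence $[\Gamma_i]$ and $[\Gamma_l]$ are more than $h/2$ apart when $|i-l|\ge2$, even if they come from different draws.

Take a shortest path in $\bigcup_i[\Gamma_i]$ between the sites nearest to $z_0$ and $z_k$. It meets every $[\Gamma_i]$. Considering the odd indices and the two endpoints shows that it has at least
$$\max(k/2-1,1)\,h/2\ge kh/8$$
sites. Keep its first $s$ sites.

Condition on the second draw $(\Gamma'_i)$. Let $H_i$ be the $4$-neighbourhood of $\bigcup_{|l-i|\le1}\Gamma'_l$. It is thin and has area $O(h)$. Define $\Phi_i$ and $X_i$ as in Theorem 3.2 for the segment $(z_{i-1},z_i)$ and the set $H_i$. Lemma B.2(b) gives $Z\le C\sum_iX_i$.

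For $y\in D'$, the point $(1-y)z_{i-1}+yz_i$ has density $O(h^{-2})$. Therefore $\mathbb E\Phi_i\lesssim h\cdot h\cdot h^{-2}=1$, and Theorem 3.2 gives $\mathbb Ee^{2C\lambda X_i}\le1+C'\lambda$. The $X_i$ of each parity are independent, so Cauchy–Schwarz completes the proof. ∎

**Lemma B.6 (Higher dimensions).** *Let $d\ge3$. If $m\ge C$ and $s\le cn$, there is a prior on self-avoiding paths of $s$ sites such that $\mathbb Ee^{\lambda Z}\le2$ for $\lambda\le c/(1+s^2/n)$.*

*Proof.* **Step 1: Construction.** Let $r=1+\lceil(C_3s/m)^{1/(d-1)}\rceil$ for a large constant $C_3$. Let $h=2^J$ satisfy $m/(2r)<h\le m/r$. The assumptions make $h$ larger than any prescribed constant.

Let $\gamma_0$ be a unit-speed polygon through the centres of an $r\times\dots\times r$ array of cubes of side $h$, in snake order. Its length is $t_*=(r^d-1)h$. Following the multiscale construction of Häggström and Mossel (1998), set
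$$\gamma(t)=\gamma_0(t)+\sum_{j=0}^JA_j\sum_{i\in\mathbb Z}\xi_{j,i}\,\big(1-|2^{-j}t-i|\big)_+ .$$
The $\xi_{j,i}$ are independent and uniform in the unit ball. The amplitudes are $A_j=\varepsilon2^{3j/4}$ for $j<J$, and $A_J=\varepsilon h$.

The perturbation has size $O(\varepsilon h)$ and Lipschitz constant $O(\varepsilon)$. Since $|\gamma_0(t)-\gamma_0(t')|\ge\min(|t-t'|/\sqrt2,h)$, we get
$$\tfrac12\min(|t-t'|,h)\le|\gamma(t)-\gamma(t')|\le2|t-t'|.\tag{9}$$
Thus $[\gamma]\subset\mathbb V$, and adjacent sites of $[\gamma]$ correspond to times $O(1)$ apart. A shortest path in $[\gamma]$ between its ends has $\gtrsim t_*\gtrsim C_3s$ sites. Keep its first $s$ sites.

**Step 2: Overlap.** Condition on the second draw $\gamma'$, and let $H$ be its $(1+\sqrt d)$-neighbourhood. By (9), $H$ has volume $O(R)$ in every ball of radius $R\le\varepsilon h$. Also $Z\lesssim X$, where $X$ counts the integers $t\in[0,t_*]$ with $\gamma(t)\in H$.

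Let $\mathcal F_t$ be generated by the $\xi_{j,i}$ with $(i-1)2^j<t$. It determines $\gamma$ up to time $t$. For $\Delta\ge2$, take the largest $j\le J$ with $2^{j+1}\le\Delta$, and the integer $i$ nearest to $2^{-j}(t+\Delta)$. Then $\xi_{j,i}$ is not among the generators of $\mathcal F_t$, and its coefficient in $\gamma(t+\Delta)$ lies in $[A_j/2,A_j]$. Hence
$$\mathbb P(\gamma(t+\Delta)\in H\mid\mathcal F_t)\lesssim A_j^{1-d}\lesssim\Delta^{-3/2}+h^{1-d}.$$
This bound is trivial for $\Delta=1$. Using level $J$ also gives $\mathbb P(\gamma(t)\in H)\lesssim h^{1-d}$.

Successive conditioning yields $\mathbb E\binom Xk\le M^k$, where
$$M=C(1+t_*h^{1-d})\lesssim1+r^{2d-2}m^{2-d}\lesssim1+s^2/n .$$
Therefore $\mathbb E(1+\frac1{2M})^X\le2$, which proves the lemma. ∎

### B.5 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* It suffices to find a prior with $\mathbb Ee^{\lambda Z}\le C$ for some $\lambda\gtrsim\psi$. Jensen's inequality then gives $\mathbb Ee^{t\lambda Z}\le C^t$ for $0<t\le1$, and Lemma D.1 applies with $t$ small in terms of $\delta$.

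If $m$ is bounded or $s\ge cn$, use one fixed path and $\lambda=1/s\gtrsim\psi$. From now on, $m$ is large and $s\le cn$. Since
$$\psi\le\frac{\log n}s+\min\Big(\frac n{s^2},\kappa\Big),$$
we may treat the two terms separately.

**Step 1: The first term.** If $s\le m$, choose uniformly among $m$ disjoint straight paths. Then $\mathbb Ee^{\lambda Z}\le1+e^{\lambda s}/m=2$ for $\lambda=(\log m)/s$. If $s>m$, then $(\log n)/s\lesssim\kappa$. In that case $\psi\lesssim\min(n/s^2,\kappa)$, and this step is not needed.

**Step 2: The second term.** For $d\ge3$, use Lemma B.6. For $d=2$ there are two cases.

Suppose that $s\ge\sqrt m$. Set $r=1+\lceil32s/m\rceil$ and $h=\lfloor m/r\rfloor\ge100$. Traverse $r^2$ squares of side $h$ in snake order. With $k=r^2-1$, we have $kh/8\ge rm/32\ge s$. Lemma B.5 allows
$$\lambda=c\min(1/\log m,\ r^{-2})\gtrsim\min(\kappa,\ n/s^2).$$

Suppose that $s<\sqrt m$. Set $k=\lceil\log m\rceil$ and $h=\max(100,\lceil8s/k\rceil)$. The lattice contains $\gtrsim\sqrt m$ disjoint rows of $k+1$ squares of side $h$. Choose a row uniformly and apply Lemma B.5 inside it. For $\lambda=c/\log h$ with $c$ small,
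$$\mathbb Ee^{\lambda Z}\le1+Cm^{-1/2}e^{C\lambda k}\lesssim1.$$
Finally, $1/\log h\asymp\kappa$. ∎

*Proof of Corollary 3.1.* For bounded $s$ or $m$, one fixed path gives the lower bound. Otherwise, take $\sigma=(0,s)$ in the first problem. In the second, take a horizontal segment joining the middle sites of the two sides. Let $L=\lceil\log_2|\sigma|\rceil$.

The set $[\Gamma_\sigma]$ contains a path of the required kind. Lemma B.2 and Theorem 3.2 give $\mathbb Ee^{\lambda Z}\le1+C\lambda L$ for $\lambda\le c/L$, so Lemma D.1 gives the lower bounds. The upper bounds follow from Theorem 5.1, with a box of side $2s+1$ in the first problem and with $s=m$ in the second. ∎

## C Proofs for the Upper Bound

### C.1 Proof of Lemma 5.1

**Step 1: Cutting a connected set.** We use the following fact for integers $b\ge1$ and $u\ge6$. A connected set of diameter at least $10ub$ has a connected subset $U'$ with two properties.

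- It has diameter exactly $10ub$, and so meets at most $121$ squares of the grid of side $ub$.
- It contains at least $u/2$ connected sets of diameter at least $10b$, no two of which meet the same square of the grid of side $b$.

To see this, grow $U'$ one site at a time until its diameter is $10ub$. In one coordinate direction it crosses at least $5u/6-2\ge u/2$ disjoint aligned strips of width $12b$. Take a crossing path inside each strip.

**Step 2: Induction over levels.** Set $\mu_0=\mu$ and $\mu_{j+1}=c_0\mu_j^2\sqrt{L_j}$, where $c_0\le1/3$ is a small absolute constant. Call a level-$j$ cell *good* if $F_B(\theta)\ge\mu_j$. We show that every connected subset of $U$ of diameter at least $10b_j$ meets a good level-$j$ cell. This is clear for $j=0$.

Assume it for $j<J$, and put $t=2^{L_j}$. It suffices to treat a connected $U'\subset U$ of diameter exactly $10tb_j$. Fix a power of two $u\in[2^9,t/8]$. By Step 1, $U'$ contains at least $t/(2u)$ connected sets of diameter at least $10ub_j$, no two of which meet the same dyadic square of side $ub_j$.

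Apply Step 1 and the induction hypothesis to each of these sets. It meets at least $u/2$ distinct good cells that lie in at most $121$ such squares. One square contains at least $u/242\ge2$ of them, and hence $\gtrsim u^2$ pairs. In total, there are $\gtrsim tu$ pairs of good cells sharing a square of side $ub_j$ that meets $U'$.

For a fixed pair $B',B''$, the sum of $1/u$ over the scales at which it shares a square is at most $2/u(B',B'')$. There are $L_j-11\ge L_j/2$ available scales, and all terms of (1) are nonnegative at $\theta$. Summing over level-$(j+1)$ cells gives
$$\sum_{B:\,B\cap U'\ne\emptyset}F_B(\theta)\gtrsim\frac{\mu_j^2\,tL_j}{t\sqrt{L_j}}=\mu_j^2\sqrt{L_j}.$$
This sum has at most $121$ terms, so one of these cells is good.

**Step 3: Solving the recursion.** Put $x_j=c_0\mu_j\sqrt{L_j/2}$. Since $L_{j+1}=L_j/2$, we have $x_{j+1}=x_j^2$. As $L_J=16$ and $c_0\le1/3$, it follows that $\mu_J\ge x_J=x_0^{2^J}$. Take $c_1=c_0/\sqrt2$. ∎

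### C.2 Proof of Theorem 5.1

**Step 1: Running time.** A connected set of $k$ sites is the range of a walk with $2(k-1)$ steps around a spanning tree. There are thus at most $n(2d)^{2k}$ such sets, and they can be listed in time $n^{O(1)}$ when $k\le q$. The same holds for sets of cells. Each level of (1) takes $O(n^2)$ operations.

**Step 2: The sum and scan rules.** Under an alternative, $n^{-1/2}\sum_xY_x$ has variance $1$ and mean at least $\mu s/\sqrt n$. The sum rule therefore has risk at most $\delta$ when $\mu^2\ge8\log(2/\delta)\,n/s^2$.

The scan rule has type I error at most $\delta/2$ by a union bound. The cluster contains a connected set of $q'$ sites, whose normalised sum has mean at least $\mu\sqrt{q'}$. So the type II error is at most $\delta/2$ when $\mu^2\ge C_{d,\delta}(1+(\log n)/s)$. Whenever this rule is used, $\kappa\gtrsim1$ and $\psi\gtrsim1+(\log n)/s$.

**Step 3: The multiscale rule under the null.** The $W_x$ are independent and centred, with $\mathbb E|W_x|^2=1$. By induction, the variables $F_B(W)$ at each level are independent and centred. Hence the products in (1) are orthogonal.

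With $t=2^{L_j}$, at most $t^2u^2/2$ pairs have $u(B',B'')=u$. So the squared coefficients in (1) sum to at most $1$, and $\mathbb E|F_B(W)|^2\le1$ at every level.

Level-$J$ cells are therefore marked independently, each with probability at most $\eta$. There are at most $n16^q\le(16e)^q$ connected sets of $q$ cells, and each neighbourhood has at most $441q$ cells. The type I error is at most
$$\big(16e\,2^{441}\eta^{1/882}\big)^q\le\delta/2.$$

**Step 4: The multiscale rule under an alternative.** By maximality of $p$, we have $2^p\gtrsim\log(2+s/\log n)$. Also $\psi\ge\kappa$ when this rule is used. For large $C_{d,\delta}$, it follows that
$$c_1\mu2^{p/2}\ge4\sqrt2\,\eta^{-5/2}.$$
Call a level-$J$ cell *strong* if it satisfies the inequality of Lemma 5.1. The field $W$ equals $\theta/\sqrt2$ plus standard complex Gaussian noise. By homogeneity and Lemma D.3, a strong cell is marked with probability at least $1-\eta$.

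Write $b=b(p)$. The cluster has $s\ge121b^2q$ sites, so its diameter is at least $10b$ and it meets at least $q$ cells. Choose a connected set of $q$ cells that it meets.

From a cluster site in any of these cells, grow a connected subset of the cluster of diameter $10b$. Lemma 5.1 supplies a strong cell within distance $10$ of the starting cell. Each strong cell is supplied at most $441$ times, so the neighbourhood of the chosen set contains at least $q/441$ strong cells.

By Markov's inequality, more than half of them are unmarked with probability at most $2\eta\le\delta/2$. Otherwise the test rejects. ∎

## D Useful Existing Results

**Lemma D.1 (Overlap bound; Ingster and Suslina, 2003; Arias-Castro et al., 2008, (2.5)–(2.6)).** *Let $S$ and $S'$ be independent draws from a prior on finite sets. Against any class containing the corresponding vectors $\mu\mathbf 1_S$, every test has risk at least*
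$$1-\tfrac12\sqrt{\mathbb Ee^{\mu^2|S\cap S'|}-1}.$$

The next lemma is a standard local limit estimate. We include its proof.

**Lemma D.2.** *Let $\varphi_1,\dots,\varphi_N$ be independent, supported in $[-Ca,Ca]\subset(-\pi,\pi)$, with densities at most $C/a$. Their sum modulo $2\pi$ has density $O(1+1/(a\sqrt N))$.*

*Proof.* The case $N=1$ is immediate. For an integer $k\ne0$ and any $t$, consider the set of $\varphi\in[-Ca,Ca]$ with
$$\operatorname{dist}(k\varphi-t,2\pi\mathbb Z)\le c'\min(|k|a,1).$$
It has measure $O(c'a)$, and so probability at most $1/2$ for small $c'$. Hence $|\mathbb Ee^{ik\varphi_l}|\le\exp(-c\min(k^2a^2,1))$.

Parseval's identity gives $\sum_k|\mathbb Ee^{ik\varphi_l}|^2\lesssim1/a$. For $|k|>1/a$, apply this to two of the factors through Cauchy–Schwarz. Fourier inversion then bounds the density by a constant times
$$\sum_ke^{-cNk^2a^2}+\frac{e^{-c(N-2)}}a\lesssim1+\frac1{a\sqrt N}.\qquad∎$$

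The last lemma is a form of Cartan's classical estimate for small values of polynomials. See Carbery and Wright (2001) for general inequalities of this kind.

**Lemma D.3.** *Let $F$ be a complex polynomial of degree at most $k$ with $F(w)\ne0$, and let $\xi$ be a standard complex Gaussian vector. For $\eta\in(0,1)$,*
$$\mathbb P\big(|F(w+\xi)|\le(\eta/2)^{2k}|F(w)|\big)\le\eta .$$

*Proof.* We may replace $\xi$ by $z\xi$, where $z$ is independent and uniform on the unit circle. Given $\xi$, factor
$$F(w+z\xi)=F(w)\prod_{l=1}^k(1-zv_l),$$
allowing $v_l=0$. For $v\ne0$, we have $|1-zv|\ge|\sin\arg(zv)|$, so $\mathbb E_z|1-zv|^{-1/2}\le2$. The same bound holds for $v=0$. Hölder's inequality gives
$$\mathbb E\,|F(w+z\xi)/F(w)|^{-1/(2k)}\le2,$$
and Markov's inequality completes the proof. ∎
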